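# Certifying the Error of Sparse Covariance Estimation Under Four Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—** When the coordinates have bounded fourth moments, the $\ell_1$-penalized Huber estimator recovers a $d\times d$ covariance matrix with $s$ nonzero entries at the squared Frobenius rate $s\log d/n$. This bound cannot be evaluated, because $s$ is unknown. We determine how far it can be improved to a bound computed from the data. Let the fourth moments be at most $1$, let the eigenvalues be at most a known $M\in[1,d]$, and let $n\gtrsim\log(d/\delta)$ and $L=\log(1/\delta)$. Among confidence sets that cover every such covariance matrix with probability $1-\delta\ge0.9$, the smallest squared diameter that can be guaranteed at diagonal matrices is of order

$$\min\left\{\frac{d^2L}{n},\ dM\left[\Big(\frac{dL}{Mn^2}\Big)^{1/3}+\Big(\frac Ln\Big)^{1/2}\right],\ dM\right\}.$$

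A ball around the Huber estimator attains this order. For fixed $M$ and $\delta$ it equals $\min\{d^2/n,\ d^{4/3}n^{-2/3},\ d\}$, so the data certify nothing once $d\gtrsim n^2$, although estimation remains possible for exponentially large $d$. For fixed $M$ and $\delta$ we also treat a known upper bound on $s$, up to a factor $\log d$. For $M=1$ and fixed $\delta$, further moments help only up to order six. Under a known bound on the kurtosis in all directions, the rate can be certified at every sparsity.

Keywords: Heavy-tailed, fourth moment, sparse covariance, honest confidence set, lower bound.

## I. Introduction

An estimated covariance matrix is the input to principal component analysis, discriminant analysis and many other procedures. Its user needs to know how accurate it is. A convergence rate answers this question only if the quantities in the rate are known or can be inferred from the sample.

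For heavy-tailed data, two assumptions are common. The first bounds the fourth moment of each coordinate and leaves the dependence between coordinates unrestricted [2], [3]. The second bounds the kurtosis of every linear form [4]. Both give entrywise error bounds of Gaussian order.

In high dimensions, these bounds are combined with sparsity [5], [6]. The manuscript [1] lets $s$ be the total number of nonzero entries. Under the first assumption it shows that the $\ell_1$-penalized Huber estimator has squared Frobenius error $O(s\log d/n)$ whenever $n\gtrsim\log d$ [1, Theorem 7]. The estimator does not use $s$, but the guarantee does. It is natural to ask whether the guarantee can be strengthened to an error bar that is computed from the data, is always valid, and is of order $s\log d/n$ when the truth happens to be $s$-sparse.

This is a question about honest adaptive confidence sets [7], [8], studied for sparse regression in [9], [10]. With $D$ parameters and Gaussian noise, the squared diameter of such a set cannot fall below $\sqrt D/n$. For a covariance matrix this floor is $d/n$, which is also the squared separation rate for testing a Gaussian covariance [11]; see [12] for sparse alternatives. The count $s$ in [1] includes the diagonal, so $s\ge d$ unless some variable is degenerate. Gaussian theory therefore suggests that the rate of [1] can always be certified.

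Existing non-Gaussian results do not settle this. The tests of [13] assume a factor model with eight moments. The confidence balls of [14] serve to tune thresholding estimators. The intervals of [15] concern a scalar mean, where the obstacle is an unknown scale. We know of no optimal Frobenius confidence sets under coordinatewise moments alone.

In this paper we show that the Gaussian prediction fails under the assumption of [1], even when the moment bound is known.

1. We find the optimal diameter at diagonal matrices, up to absolute constants, jointly in $n$, $d$, the confidence level and a bound $M$ on the eigenvalues (Theorem 8). This identifies the sparsity levels at which the rate of [1] can be certified.
2. A known sparsity bound $\bar s$ helps little (Theorem 9). In the model of [1], with no eigenvalue bound and confidence $1-1/d$, nothing improves on substituting $\bar s$ for $s$. With $M=1$ and fixed confidence, the same holds up to a factor $\log d$ until $\bar s$ reaches $\min\{d^2,d^{4/3}n^{1/3},dn\}$.
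3. For $M=1$ and fixed confidence, we find the optimal diameter under $p\ge4$ moments. It stops improving at $p=6$ (Theorem 10).
4. Under a known kurtosis bound the Gaussian prediction is correct (Theorem 11). The two heavy-tail assumptions thus differ polynomially for this problem.

Our upper bounds use sample splitting and loss estimation as in [8], [9], and an analysis of block means in the style of [20]. Lemma 3 has known counterparts for Gaussian and bounded data [21]. The lower bounds use the rare-event perturbation of [16], the collision and pairing arguments of uniformity testing [17], [18], and the second moment method [19]. The exponent $4/3$ arises from placing a collision problem inside a rare event.

*Notations.* We write $|x|$ for the Euclidean norm. For a matrix or operator, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_0$ are the Frobenius norm, the operator norm and the number of nonzero entries. The constants $c,C$, and those in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

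## II. Problem Formulation

We observe i.i.d. vectors $x_1,\dots,x_n\in\mathbb R^d$ with law $P$ and covariance $\Sigma=\Sigma(P)$. A generic observation is $x$, and its coordinates are $x^{(j)}$.

**Assumption 1.** *$\mathbb Ex=0$, $\mathbb E(x^{(j)})^4\le1$ for all $j$, and $\|\Sigma\|_{\rm op}\le M$, where $M\in[1,d]$ is known.*

Since $\operatorname{tr}\Sigma\le d$, the choice $M=d$ imposes no restriction and gives the model of [1]. A known moment bound $K$, with eigenvalue bound $M\sqrt K$, reduces to this case by rescaling. All squared diameters are then multiplied by $K$.

Let $\mathcal P(s)$ be the set of laws that satisfy Assumption 1 and have $\|\Sigma\|_0\le s$. The estimator of [1] is

$$\widehat\Sigma\in\arg\min_{A}\Big\{\sum_{j,l}\frac1n\sum_{i=1}^n\rho_\alpha\big(A_{jl}-x_i^{(j)}x_i^{(l)}\big)+\lambda\sum_{j\ne l}|A_{jl}|\Big\},\tag{1}$$

where $\rho_\alpha$ is the Huber loss, with derivative $\rho'_\alpha(t)=\max\{-\alpha,\min\{t,\alpha\}\}$.

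For $d\le s\le\bar s\le d^2$, let $r(s,\bar s)$ be the infimum of all $\rho$ for which some data-dependent set of matrices $\mathcal C$ satisfies

$$\inf_{P\in\mathcal P(\bar s)}P^n(\Sigma\in\mathcal C)\ge1-\delta,\qquad\inf_{P\in\mathcal P(s)}P^n(\operatorname{diam}_F\mathcal C\le\rho)\ge1-\delta.\tag{2}$$

We call the first property *honesty* over $\mathcal P(\bar s)$. A data-driven bound on the error of any estimator defines a ball, so lower bounds on $r$ apply to all such error bars. Note that $r$ is nondecreasing in $s$ and in $\bar s$.

Throughout, $d\ge2$, $0<\delta\le1/10$, $L=\log(1/\delta)$, and $n\ge C\log(d/\delta)$ for a sufficiently large $C$. Define

$$u_1=\Big(\frac{dL}{Mn^2}\Big)^{1/3},\qquad u_2=\Big(\frac Ln\Big)^{1/2},\qquad R=\min\Big\{\frac{d^2L}{n},\ dM(u_1+u_2),\ dM\Big\}.$$

## III. Theoretical Results

### A. A computable error bound

We first record the Frobenius bound of [1, Theorem 7] at a general confidence level. A short proof is in Appendix A.

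**Lemma 2.** *Let $L_d=\log(6d^2/\delta)$, $\alpha=\sqrt{n/L_d}$ and $\lambda=10\sqrt{L_d/n}$. Under Assumption 1, $\|\widehat\Sigma-\Sigma\|_F^2\le4\lambda^2\|\Sigma\|_0$ with probability at least $1-\delta$.*

The next lemma estimates the squared norm of a mean from two moments. Taking a median of blockwise estimates would give $L$ in place of $\sqrt L$ in the first term of $w$, which would not match our lower bound.

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be i.i.d. in a Euclidean space, with mean $\mu$ and covariance $\Gamma$. There is a statistic $T$, not depending on $\mu$ or $\Gamma$, such that with probability at least $1-\delta$,*

$$\big|T-|\mu|^2\big|\le\tfrac12|\mu|^2+C_1w,\qquad w=\frac{\|\Gamma\|_F\sqrt L+\|\Gamma\|_{\rm op}L}{n}.$$

*Proof:* Let $m=\lceil16\log(2/\delta)\rceil$. Form $2m$ disjoint blocks of size $h=\lfloor n/(2m)\rfloor\ge n/(4m)$, with means $Z_a,Z'_a$ for $a\in[m]$. For $J\subset[m]$, let $\bar Z_J,\bar Z'_J$ be the averages over $a\in J$. Define

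$$T=\min_{|I|\ge3m/4}\ \max_{J\subset I,\ |J|\ge m/2}\langle\bar Z_J,\bar Z'_J\rangle,\qquad\Phi=\max_{|J|\ge m/2}\big|\langle\bar Z_J,\bar Z'_J\rangle-|\mu|^2\big|.$$

We first bound $\mathbb E\Phi$. The vectors $U_a=Z_a-\mu$ and $U'_a=Z'_a-\mu$ have covariance $\Lambda=\Gamma/h$. Writing $S_J=\sum_{b\in J}U'_b$, we have

$$\Phi\le\frac2m\sum_a|\langle\mu,U_a+U'_a\rangle|+\frac4{m^2}\max_J\sum_a|\langle U_a,S_J\rangle|.$$

For a bounded set $\mathcal V$ and independent signs $\varepsilon_a$, symmetrization and contraction [22] give

$$\mathbb E\sup_{v\in\mathcal V}\sum_a|\langle U_a,v\rangle|\le m\sup_{v\in\mathcal V}|\Lambda^{1/2}v|+2\,\mathbb E\sup_{v\in\mathcal V}\Big\langle\sum_a\varepsilon_aU_a,v\Big\rangle.\tag{3}$$

Apply (3) to the $U'_a$ with $\mathcal V=\{\Lambda^{1/2}v:|v|\le1\}$. This yields

$$\mathbb E\max_J|\Lambda^{1/2}S_J|\le m\|\Lambda\|_{\rm op}+2\sqrt m\|\Lambda\|_F.$$

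Next apply (3) conditionally on the $U'_a$, with $\mathcal V=\{S_J\}$. The expectation of its last term is at most $2\sum_b\mathbb E|\langle\sum_a\varepsilon_aU_a,U'_b\rangle|\le2m^{3/2}\|\Lambda\|_F$. Altogether,

$$2\,\mathbb E\Phi\le4\sqrt{2\|\Lambda\|_{\rm op}}\,|\mu|+8\|\Lambda\|_{\rm op}+32\|\Lambda\|_F/\sqrt m\le\tfrac12|\mu|^2+C_1w.$$

The set $\mathcal A=\{\Phi\le2\mathbb E\Phi\}$ has probability at least $1/2$. Apply the bounded differences inequality [22] to the Hamming distance from the $m$ independent pairs $(Z_a,Z'_a)$ to $\mathcal A$. With probability at least $1-\delta$, this distance is at most $\sqrt{m\log2/2}+\sqrt{mL/2}\le m/4$.

On that event the pairs agree with a point of $\mathcal A$ on a set $I_0$ with $|I_0|\ge3m/4$. Hence $\langle\bar Z_J,\bar Z'_J\rangle$ is within $2\mathbb E\Phi$ of $|\mu|^2$ for every $J\subset I_0$ with $|J|\ge m/2$. Taking $I=I_0$ bounds $T$ from above. Taking $J=I\cap I_0$ for each $I$ bounds it from below. ■

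There are at most $3^m$ pairs $(I,J)$, so the optimization takes time polynomial in $1/\delta$.

**Proposition 4.** *For every fixed matrix $A$ there is a statistic $\widehat\rho$ such that, under Assumption 1, with probability at least $1-\delta$,*

$$\|\Sigma-A\|_F\le\widehat\rho\le2\|\Sigma-A\|_F+C\sqrt R.$$

*Proof:* For $\tau\in(0,\infty]$, let $X=xx^\top1\{|x|^2\le\tau d\}$, $\Sigma_\tau=\mathbb EX$ and $G_\tau=\mathbb E[X\otimes X]$. Apply Lemma 3 to $Y=X-A$. Here $\mu=\Sigma_\tau-A$ and $0\preceq\Gamma\preceq G_\tau$, so both norms of $\Gamma$ are bounded by those of $G_\tau$.

Suppose that $\bar w\ge w$ and $\bar b\ge\|\Sigma-\Sigma_\tau\|_F$ are known numbers. Then $\widehat\rho=(2T+2C_1\bar w)_+^{1/2}+\bar b$ satisfies

$$\|\Sigma-A\|_F\le\widehat\rho\le2\|\Sigma-A\|_F+C(\bar w+\bar b^2)^{1/2}\tag{4}$$

on the event of Lemma 3. It remains to find $\bar w$ and $\bar b$.

Since $0\preceq\Sigma-\Sigma_\tau\preceq MI$,

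$$\|\Sigma-\Sigma_\tau\|_F^2\le M\,\mathbb E\big[|x|^21\{|x|^2>\tau d\}\big].\tag{5}$$

Let $y$ be an independent copy of $x$. Then $\|G_\tau\|_F^2=\mathbb E[\langle x,y\rangle^41\{|x|^2,|y|^2\le\tau d\}]$. Using $\langle x,y\rangle^2\le(|x|^4+|y|^4)/2$ and symmetry,

$$\|G_\tau\|_F^2\le\mathbb E\big[|x|^4\,x^\top\Sigma x\,1\{|x|^2\le\tau d\}\big]\le M\,\mathbb E\big[|x|^61\{|x|^2\le\tau d\}\big].\tag{6}$$

For any matrix $B$, $\mathbb E\langle X,B\rangle^2\le\tau d\,\mathbb E|Bx|^2\le\tau dM\|B\|_F^2$. Thus $\|G_\tau\|_{\rm op}\le\tau dM$.

Because $\mathbb E|x|^4\le d^2$, we may take

$$\bar w+\bar b^2=\frac{\sqrt{\tau Md^3L}}{n}+\frac{\tau dML}{n}+\frac{dM}{\tau}=dM\big(\sqrt{\tau u_1^3}+\tau u_2^2+\tau^{-1}\big).$$

For $\tau=1/(u_1+u_2)$ this is at most $3dM(u_1+u_2)$.

For $\tau=\infty$ we have $\bar b=0$ and $\|G_\infty\|_F\le\operatorname{tr}G_\infty\le d^2$, so we may take $\bar w=2d^2L/n$. Finally, $\|\Sigma\|_F^2\le dM$, so $\widehat\rho=\|A\|_F+\sqrt{dM}$ satisfies the claim with $dM$ in place of $R$. We use whichever of the three choices corresponds to the minimum in $R$. ■

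### B. Lower bounds

All lower bounds start in the same way. Let $\mathcal C$ satisfy (2) with $s=d$, and let $P_0\in\mathcal P(d)$ have covariance $\Sigma_0$. The event $E=\{\Sigma_0\in\mathcal C,\ \operatorname{diam}_F\mathcal C\le\rho\}$ satisfies

$$P_0^n(E)\ge\tfrac45,\qquad P^n(E)\le\delta\ \text{ for all }P\in\mathcal P(\bar s)\text{ with }\|\Sigma(P)-\Sigma_0\|_F>\rho.\tag{7}$$

The first example hides a block-diagonal matrix in an event that the sample may miss.

**Proposition 5.** *$r^2(d,\bar s)\gtrsim\min\{\bar sL/n,\ dMu_2\}$.*

*Proof:* Let $q=L/(4n)\le1/4$ and $b=\lfloor\min\{\bar s/d,M/\sqrt q\}\rfloor$. Let $P_0$ be uniform on $\{\pm1/2\}^d$. Fix $\lfloor d/b\rfloor$ disjoint groups of $b$ coordinates. Under $Q$, the vector is constant on each group, equal to $q^{-1/4}/2$ times an independent sign, and it is zero elsewhere.

The law $P=(1-q)P_0+qQ$ has fourth moments at most $1/8$. Its covariance has at most $db$ nonzero entries and operator norm at most $(1+\sqrt q\,b)/4\le M$. So $P\in\mathcal P(\bar s)$.

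At least $db/2$ entries of $\Sigma(P)-\Sigma_0$ are at least $\sqrt q/8$. Also $P^n(E)\ge(1-q)^nP_0^n(E)\ge\frac45\sqrt\delta>\delta$. By (7), $\rho^2\ge dbq/128$. ■

In the second example the rare event is observed many times. Its outcomes come from a short list, and the sample cannot reveal this until an outcome repeats.

**Proposition 6.** *If $u_1\ge8u_2$, then $r^2(d,d^2)\gtrsim dM\min\{u_1,1\}$.*

*Proof:* The hypothesis says that $d\ge512M\sqrt{nL}$. Define

$$\sqrt q=\min\{1,u_1/8\},\qquad\nu=nq,\qquad N=\big\lceil\sqrt q\,d/(4M)\big\rceil.$$

Then $\sqrt q\ge u_2$, so $\nu\ge L$ and $\sqrt q\,d/M\ge512L$. Also $q^{3/2}\le dL/(512Mn^2)$. These facts give

$$N\le\frac{\sqrt q\,d}{2M}\le\frac d2,\qquad N\ge\frac{128\nu^2}{L}\ge128\nu.\tag{8}$$

Let $a>0$ be a small absolute constant, and let $\varepsilon$ be uniform on $\{\pm1\}^d$. Under $P_0$, $x=a\varepsilon$ with probability $1-q$, and $x=aq^{-1/4}\varepsilon$ with probability $q$. Call observations of the second kind *large*. The covariance $\Sigma_0$ is a multiple of $I$, and $P_0\in\mathcal P(d)$.

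For $V\in\{\pm1\}^{N\times d}$, define $P_V$ in the same way, except that a large observation is $aq^{-1/4}$ times a uniformly chosen row of $V$ with an independent sign. Its fourth moments are at most $2a^4$, and

$$\Sigma(P_V)-\Sigma_0=a^2\sqrt q\,(V^\top V/N-I).$$

The matrix $V^\top V/N$ has trace $d$ and rank at most $N$. By (8), for every $V$,

$$\|\Sigma(P_V)-\Sigma_0\|_F^2\ge a^4q\,(d^2/N-d)\ge a^4\sqrt q\,dM.\tag{9}$$

Now draw $V$ uniformly. Since $N\le d$, we have $\|V\|_{\rm op}^2\le C_2d$ with probability at least $1-2e^{-d}\ge1-2\delta$ [23, Theorem 4.4.5]. In that case $\|\Sigma(P_V)\|_{\rm op}\le a^2(1+4C_2M)\le M$ for $a$ small enough, so $P_V\in\mathcal P(d^2)$. If $\rho^2<a^4\sqrt q\,dM$, then (7) and (9) give $\mathbb E_VP_V^n(E)\le3\delta$.

On the other hand, condition on which observations are large, and let $D$ be their number. If the $D$ chosen row indices are distinct, then after averaging over $V$ the sample has exactly its conditional law under $P_0$. For $D\le4\nu$, (8) shows that the indices are distinct with probability

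$$\prod_{i<D}(1-i/N)\ge e^{-D^2/N}\ge\delta^{1/8}.$$

By Markov's inequality, $D>4\nu$ has probability at most $1/4$. Therefore $\mathbb E_VP_V^n(E)\ge\delta^{1/8}(4/5-1/4)>3\delta$, a contradiction. ■

The matrices $\Sigma(P_V)$ are dense. The third example, proved in Appendix B, uses only sparse, well-conditioned matrices.

**Proposition 7.** *Let $k\ge1$ be an integer and let $\ell\ge1$ satisfy*

$$k\le\frac1{56}\min\Big\{de^{-\ell},\ \Big(\frac{dn\,e^{-2\ell}}{\log d}\Big)^{1/3},\ \frac{n}{\ell\log d}\Big\}.$$

*Then $r^2(d,(k+1)d)\gtrsim dk\ell/n$ for every $M\ge1$.*

### C. Optimal diameters

**Theorem 8.** *(optimal diameter) For all $d\le s\le d^2$,*

$$R\ \lesssim\ r^2(s,d^2)\ \lesssim\ \frac{s\log(d/\delta)}n+R.$$

*One ball centered at the estimator (1), computed on half of the sample, attains the upper bound for all $s$ simultaneously. In particular:*

- *$r^2(d,d^2)\asymp R$;*
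- *$r^2(s,d^2)\lesssim s\log(d/\delta)/n$ if and only if $s\log(d/\delta)/n\gtrsim R$.*

*Proof:* Compute $\widehat\Sigma$ from one half of the sample. Conditionally on that half, apply Proposition 4 to the other half with $A=\widehat\Sigma$. Use level $\delta/2$ in both steps, which changes $R$ only by a constant factor. The ball of radius $\widehat\rho$ around $\widehat\Sigma$ is honest, and Lemma 2 bounds its diameter.

For the lower bound, if $u_1<8u_2$ then $R\le9\min\{d^2L/n,dMu_2\}$, and Proposition 5 applies. Otherwise $R\le2dM\min\{u_1,1\}$, and Proposition 6 applies.

Finally, $d\log(d/\delta)/n\lesssim R$. This follows from $\log d\lesssim d^{1/3}$ and $n\gtrsim\log(d/\delta)$, and it gives $r^2(d,d^2)\asymp R$. ■

For fixed $M$ and $\delta$, $R$ has the order of

$$R_0=\min\Big\{\frac{d^2}n,\ \frac{d^{4/3}}{n^{2/3}},\ d\Big\}.$$

The three terms are active for $d\le\sqrt n$, $\sqrt n\le d\le n^2$ and $d\ge n^2$, respectively. In the last range, which includes exponentially large $d$, the diameter has the order of that of the whole parameter set.

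For example, at a diagonal $\Sigma$ and for small $\eta$, the estimator (1) has error at most $\eta\sqrt d$ once $n\gtrsim\eta^{-2}\log d$. Certifying this accuracy requires $n\gtrsim\min\{\eta^{-2}d,\ \eta^{-3}\sqrt d\}$.

We next ask for honesty only over $\bar s$-sparse matrices.

**Theorem 9.** *(known sparsity bound) For all $d\le s\le\bar s\le d^2$,*

$$r^2(s,\bar s)\lesssim\frac{s\log(d/\delta)}n+\min\Big\{\frac{\bar s\log(d/\delta)}n,\ R\Big\},\qquad r^2(s,\bar s)\gtrsim\min\Big\{\frac{\bar s}n,\ \frac{R_0}{\log d}\Big\}.$$

*Moreover, $r^2(s,\bar s)\asymp\bar s\log(d/\delta)/n$, whatever the value of $s$, in each of the following cases.*

*(a) $\delta\le1/d$ and $M\ge u_2\bar s/d$. The condition on $M$ always holds for $M=d$.*

*(b) $\delta\ge1/d$ and, for some $\eta\in(0,1)$,*

$$2\le\bar s/d\le c_\eta\min\{d^{1-\eta},\ d^{-\eta}(dn)^{1/3},\ n/\log^2d\}.$$

*In case (b) the constants depend on $\eta$.*

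*Proof:* For the upper bound, use either the ball of Theorem 8 or the ball whose radius is given by Lemma 2 with $\bar s$ in place of $\|\Sigma\|_0$.

For the lower bound, note that $nR_0/d=\min\{d,(dn)^{1/3},n\}$. Apply Proposition 7 with $\ell=1$ and $k=\lfloor\min\{\bar s/d-1,\ cnR_0/(d\log d)\}\rfloor$. If this integer is zero, the claimed bound is $O(d/n)$ and follows from Proposition 5.

Case (a) is Proposition 5. Case (b) is Proposition 7 with $k=\lfloor\bar s/d\rfloor-1$ and $\ell=\max\{1,\eta\log d\}$. ■

For fixed $M$ and $\delta$, the two bounds on $r^2(d,\bar s)$ differ by at most a factor of order $\log d$.

The last two results change the moment assumption. They are proved in Appendices C and D.

**Theorem 10.** *(higher moments) Let $M=1$ and $p\in[4,\infty]$. Let $r_p$ be $r(d,d^2)$ with both classes in (2) restricted to laws with $\max_j\|x^{(j)}\|_{L_p}\le1$. With $p'=\min\{p,6\}$ and constants depending only on $\delta$,*

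$$r_p^2\asymp\min\Big\{\frac{d^{p'/(p'-2)}}n,\ d\Big(\frac d{n^2}\Big)^{(p'-2)/(p'+2)},\ d\Big\}.$$

*In particular, $r_p^2\asymp\min\{d^{3/2}/n,\ d\}$ for all $p\ge6$, including bounded coordinates.*

**Theorem 11.** *(finite kurtosis) Let $M=d$, let $\kappa\ge1$ be known, and let $n\ge C\kappa L$. Consider the laws that satisfy Assumption 1 and $\mathbb E\langle x,v\rangle^4\le\kappa(\mathbb E\langle x,v\rangle^2)^2$ for all $v$. There is a ball that is honest over these laws and, under each of them with probability at least $1-\delta$, has squared diameter at most $C\|\Sigma\|_0(\log d+\kappa L)/n$.*

## IV. Conclusion

Coordinatewise fourth moments give Gaussian rates for estimating a sparse covariance matrix, but not for assessing the estimate. For fixed $M$ and $\delta$, the price of an honest error bar is $\min\{d^2/n,d^{4/3}n^{-2/3},d\}$. A kurtosis bound in all directions removes this obstacle, and no number of coordinatewise moments does.

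Our procedures need the moment and eigenvalue bounds as inputs. When honesty is required only over sparse matrices, we have not closed the logarithmic gap outside cases (a) and (b) of Theorem 9, nor found the exact dependence on a growing $M$ outside those cases.

## Appendix

**Lemma 12.** *Let $p\in[4,\infty]$. Let $b\ge1$ be an integer and $N=2^t\ge2$, with $bN\le d$. Put $q=(2b)^{-p/(p-2)}$, where $q=1/(2b)$ for $p=\infty$. Write $\langle g,g'\rangle=N^{-1}\sum_\omega g(\omega)g'(\omega)$ for functions on $\mathbb F_2^t$.*

*To every $g:\mathbb F_2^t\to[-1,1]$ with mean zero one can assign a centered law $P_g$ with the following properties.*

1. *Its coordinates have $L_p$ norm at most $1$, $\|\Sigma(P_g)\|_{\rm op}\le1$, and $\Sigma(P_0)=I/16$.*
2. *$\|\Sigma(P_g)-I/16\|_F^2=N\langle g,g\rangle/1024$.*
3. *If $g$ has $m$ nonzero Fourier coefficients, then $\|\Sigma(P_g)\|_0\le d+Nb^2m$.*
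4. *If $g,g'$ are independent draws from a prior with $\mathbb E\exp(nq\langle g,g'\rangle)\le3$, then every event with $P_0^n(E)\ge4/5$ has $\mathbb E_gP_g^n(E)>1/10$.*

*Proof:* Index $bN$ coordinates by $(v,i)\in\mathbb F_2^t\times[b]$, and let $\chi_v(\omega)=(-1)^{v\cdot\omega}$. Draw the following independently: $B\sim\mathrm{Bernoulli}(q)$, a sign $\xi$, and a sign $\varepsilon$ for each coordinate.

If $B=1$, draw $\omega$ with probability $(1+g(\omega))/N$. Set $x^{(v,i)}=\frac14q^{-1/p}\xi\chi_v(\omega)$, and set the remaining coordinates to zero.

If $B=0$, set

$$x^{(v,i)}=\frac{\varepsilon_{v,i}-(1-2^{-1/2})\bar\varepsilon_v}{4\sqrt{1-q}},$$

where $\bar\varepsilon_v$ is the average over $i$. Set each remaining coordinate to its own sign divided by $4\sqrt{1-q}$. Since $q\le1/2$, all these values are at most $1/2$ in absolute value. The moment bound follows.

Let $\mathbf J$ be the $b\times b$ matrix of ones, and let $F_{vv'}=\langle g,\chi_{v+v'}\rangle$. On the indexed coordinates, the case $B=1$ contributes $(I_N+F)\otimes\mathbf J/(32b)$ to the covariance. The case $B=0$ contributes $I/16-I_N\otimes\mathbf J/(32b)$. Hence, padding with zeros,

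$$\Sigma(P_g)=\frac I{16}+\frac{F\otimes\mathbf J}{32b}.$$

The eigenvalues of $F$ are the values $g(\omega)$, and each row of $F$ has $m$ nonzero entries. This proves 1–3.

For 4, we may reveal all the latent variables. The likelihood ratio of one observation with respect to $g=0$ is then $1+Bg(\omega)$. So the likelihood ratio of the mixture has second moment $\mathbb E(1+q\langle g,g'\rangle)^n\le3$. By the Cauchy–Schwarz inequality, $\mathbb E_gP_g^n(E^c)\le\sqrt{3/5}<9/10$. ■

### A. Proof of Lemma 2

*Proof:* Problem (1) separates over entries. Fix $(j,l)$, and put $z_i=x_i^{(j)}x_i^{(l)}$ and $\Psi(\theta)=n^{-1}\sum_i\rho'_\alpha(\theta-z_i)$.

If $|\theta-\Sigma_{jl}|\le1$, then $\mathbb E(\theta-z_i)^2\le2$. Since $|\rho_\alpha'(t)-t|\le t^2/\alpha$, the mean of $\Psi(\theta)$ is within $2/\alpha$ of $\theta-\Sigma_{jl}$. By Bernstein's inequality, $|\Psi(\theta)-\mathbb E\Psi(\theta)|\le3\sqrt{L_d/n}$ with probability at least $1-2e^{-L_d}$.

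Our sample size condition gives $2\lambda\le1$. By a union bound, with probability at least $1-\delta$,

$$|\Psi(\theta)-(\theta-\Sigma_{jl})|\le\lambda/2$$

for all entries and all $\theta\in\{\Sigma_{jl},\Sigma_{jl}\pm2\lambda\}$.

Optimality gives $|\Psi(\widehat\Sigma_{jl})|\le\lambda$, and $\Psi$ is nondecreasing. Hence $|\widehat\Sigma_{jl}-\Sigma_{jl}|\le2\lambda$. If $j\ne l$ and $\Sigma_{jl}=0$, then $|\Psi(0)|<\lambda$ forces $\widehat\Sigma_{jl}=0$. If $\Sigma_{jj}=0$, then $x^{(j)}=0$ almost surely and $\widehat\Sigma_{jj}=0$. Summing over the support completes the proof. ■

### B. Proof of Proposition 7

*Proof:* Use Lemma 12 with $p=4$, so that $q=1/(4b^2)$. Take

$$b=\Big\lfloor\min\Big\{k,\frac{n}{56k\ell\log d}\Big\}\Big\rfloor\ge1,\qquad m=\lfloor k/b\rfloor,\qquad a^2=\frac{\ell}{nq}.$$

Let $N$ be the largest power of two not exceeding $d/b$. Then $k/2\le mb\le k$ and $d/2\le Nb\le d$. The hypothesis on $k$, together with $\ell\le e^\ell$, gives

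$$\frac{4m^2e^\ell}N\le\frac{8k^2e^\ell}{bd}\le16\max\Big\{\frac{ke^\ell}d,\ \frac{56k^3\ell e^\ell\log d}{dn}\Big\}\le\frac12.\tag{10}$$

Choose $m$ disjoint sets of nonzero elements of $\mathbb F_2^t$, each of size $H=\lfloor(N-1)/m\rfloor\ge N/(4m)$. Draw $v_i$ uniformly from the $i$th set and draw signs $\sigma_i$, all independently. Put

$$g=a\sum_{i=1}^m\sigma_i\chi_{v_i}.$$

For two independent draws, (10) gives

$$\mathbb Ee^{nq\langle g,g'\rangle}=\Big(1+\frac{\cosh\ell-1}H\Big)^m\le e^{1/2}.$$

Also $ma^2\le4kb\ell/n\le1/(14\log d)$. By Hoeffding's inequality and a union bound over $\omega$, $\max|g|>1$ has probability at most $2d\cdot d^{-7}<1/10$. Condition the prior on $\max|g|\le1$. The exponential moment is then at most $(10/9)^2e^{1/2}<3$.

Every $P_g$ in the support of this prior belongs to $\mathcal P((k+1)d)$, and

$$\|\Sigma(P_g)-I/16\|_F^2=\frac{Nma^2}{1024}\ge\frac{dk\ell}{1024\,n}.$$

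Part 4 of Lemma 12 contradicts (7) unless $\rho^2$ is at least this large. ■

### C. Proof of Theorem 10

*Proof:* Denote the claimed rate by $R_p$. Constants may depend on $\delta$.

*Upper bound.* The classes decrease with $p$, so we may assume $4\le p\le6$. Since $\mathbb E|x|^p\le d^{p/2}$, (5) and (6) give

$$\|\Sigma-\Sigma_\tau\|_F^2\le d\tau^{1-p/2},\qquad\|G_\tau\|_F\le d^{3/2}\tau^{(6-p)/4}.$$

Use (4) with $\|G_\tau\|_{\rm op}\le\|G_\tau\|_F$. The choice $\tau=(n^2/d)^{2/(p+2)}$ gives the second term of $R_p$.

For the first term, do not truncate. For every $\tau$,

$$\|G_\infty\|_F\le\|G_\tau\|_F+\operatorname{tr}(G_\infty-G_\tau)\le d^{3/2}\tau^{(6-p)/4}+d^2\tau^{2-p/2}.$$

At $\tau=d^{2/(p-2)}$ the right side equals $2d^{p/(p-2)}$.

The third term is obtained as in Proposition 4. We then center the ball at (1), as in Theorem 8. The error of that estimator contributes $d\log d/n\lesssim\min\{d^{3/2}/n,d\}\le R_p$.

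*Lower bound.* Use Lemma 12 with an integer $b\le d/2$, and with $N$ the largest power of two not exceeding $d/b$. Write $\omega=(\omega_1,\omega')\in\mathbb F_2\times\mathbb F_2^{t-1}$. With independent signs $\sigma_{\omega'}$, put

$$g(\omega)=a\,\sigma_{\omega'}(-1)^{\omega_1},\qquad a^2=\min\Big\{1,\frac{\sqrt N}{2nq}\Big\}.$$

Then $\mathbb Ee^{nq\langle g,g'\rangle}\le\exp(n^2q^2a^4/N)\le e^{1/4}$. By Lemma 12 and (7),

$$r_p^2\gtrsim Na^2\asymp\min\Big\{\frac db,\ \Big(\frac db\Big)^{3/2}\frac{b^{p/(p-2)}}n\Big\}.\tag{11}$$

By rounding, (11) holds for every real $b\in[1,d]$.

For $p\ge6$, take $b=1$. For $p<6$, the two terms in (11) are equal at $b_0=(n^2/d)^{(p-2)/(p+2)}$. If $b_0\in[1,d]$, take $b=b_0$ to get the second term of $R_p$. If $b_0<1$, take $b=1$ to get $d$. If $b_0>d$, take $b=d$ to get $d^{p/(p-2)}/n$. ■

### D. Proof of Theorem 11

*Proof:* Let $(\lambda_j,e_j)$ be the eigenpairs of $\Sigma$, and let $y$ be an independent copy of $x$. By the kurtosis bound and Minkowski's inequality,

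$$\|G_\infty\|_F^2=\mathbb E\langle x,y\rangle^4\le\kappa\,\mathbb E\Big(\sum_j\lambda_j\langle y,e_j\rangle^2\Big)^2\le\kappa^2\|\Sigma\|_F^4.$$

Apply Lemma 3 to $Y=xx^\top-A$. Put $\Delta=\|\Sigma-A\|_F$ and $\gamma=2C_1\kappa L/n$, which is at most $1/8$ by the sample size condition. With probability at least $1-\delta$,

$$|T-\Delta^2|\le\Delta^2/2+\gamma\|\Sigma\|_F^2.$$

Since $\|\Sigma\|_F^2\le2\|A\|_F^2+2\Delta^2$, the statistic $\widehat\rho^{\,2}=(4T+8\gamma\|A\|_F^2)_+$ satisfies

$$\Delta^2\le\widehat\rho^{\,2}\le C\big(\Delta^2+\gamma\|\Sigma\|_F^2\big).$$

All entries of $\Sigma$ are at most $1$ in absolute value, so $\|\Sigma\|_F^2\le\|\Sigma\|_0$. Split the sample as in Theorem 8, take $A=\widehat\Sigma$, and apply Lemma 2. ■
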